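# A Characterization of Equilibrium Existence in Behavioral Strategies for Three Classes of Two-Person Game Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuhn's theorem guarantees a Nash equilibrium in behavioral strategies (NashEBS) under perfect recall. Without perfect recall a NashEBS may fail to exist, yet some game forms with imperfect recall have one for all payoffs. This paper asks which finite two-person forms without absent-mindedness have this property. For every such form, we prove that it is enough to test zero-sum payoffs. We then give necessary and sufficient conditions for three classes of forms. If one player has perfect recall, the property holds exactly when every mixed strategy of the other player is a mixture of behavioral strategies that are indistinguishable from it, in a sense that extends equality of self-independent beliefs. If both players have A-loss recall, or if there are no chance moves, the property is equivalent to A-loss recall together with a condition on paths in a graph of sequences. For these last two classes, a matching algorithm decides the property in polynomial time.

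## 1. Introduction

A behavioral strategy in an extensive-form game randomizes separately at each information set, whereas a mixed strategy randomizes once over complete plans. Nash [14] proved that an equilibrium in mixed strategies always exists. Kuhn [12] proved that under perfect recall every mixed strategy has a behavioral equivalent. Together these results yield a Nash equilibrium in behavioral strategies (NashEBS). Perfect recall fails when a player is a team whose members cannot communicate, or when information sets have been merged to make a large game manageable. A NashEBS may then fail to exist, as Wichardt [18] showed.

Cao and Dang [3] recently gave an existence proof for games with perfect recall that does not pass through Kuhn's theorem. It rests on local sequential rationality and on self-independent beliefs, which a player computes from the moves of chance and of the other players alone. Their approach suggests that existence depends on what a strategy does to the opponent's beliefs. This raises the question of how much recall existence really requires: which game forms have a NashEBS for all payoffs?

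The converse of Kuhn's theorem does not settle this question, because it concerns all mixed strategies and an equilibrium needs only some of them. The corresponding question for pure strategies goes back to Dalkey [5] and Birch [2]. Gurvich [8] proved that a two-person form with deterministic outcomes always has a pure equilibrium if it does so for zero-sum payoffs. For behavioral strategies, Kaneko and Kline [10] introduced A-loss recall, under which every loss of memory can be traced to a forgotten action of the player himself. Čermák et al. [4] showed that a two-person game with A-loss recall has a NashEBS exactly when its perfect recall refinement has an equilibrium that respects the original information sets. That condition depends on the payoffs. For given payoffs, deciding existence under imperfect recall is hard for the existential theory of the reals (Tewolde et al. [16]), and the behavioral maxmin problem is NP-hard even under A-loss recall (see Gimbert et al. [7]). We know of no earlier necessary and sufficient condition on the form alone for the classes studied here.

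This paper develops such conditions for finite two-person forms without absent-mindedness. We first prove that, for every such form, existence for all zero-sum payoffs implies existence for all payoffs. In that case, for almost all payoffs, every mixed equilibrium outcome is a NashEBS outcome. We next let one player forget arbitrarily while the other has perfect recall. Existence is then equivalent to a weakened Kuhn property: every mixed strategy must be a mixture of behavioral strategies that preserve the opponent's beliefs, in an extended sense. Finally, for forms in which both players have A-loss recall and for all forms without chance moves, we turn this property into an explicit graph condition.

The graph condition can be tested in polynomial time, and it yields zero-sum equilibria by linear programming. It cannot be read off from a decomposition into subgames: on one family of forms it holds exactly when an associated graph has no perfect matching. Our characterizations leave out the two-person forms that have chance moves, imperfect recall for both players, and a failure of A-loss recall. The zero-sum test still applies to those forms. We make no claim about three or more players.

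Section 2 fixes the model and Section 3 proves the reduction to zero-sum games. Sections 4 and 5 contain the characterizations. Section 6 works through three examples, Section 7 treats computation, and Section 8 concludes.

## 2. Extensive-Form Games with Imperfect Recall and Nash Equilibrium in Behavioral Strategies

Throughout, a **form** $\Gamma$ is a finite two-person game tree with information sets and positive chance probabilities. A **game on** $\Gamma$ adds arbitrary payoffs $u^1,u^2$ at the terminal histories. Every information set has at least two actions, and different information sets have different actions. As in Kuhn [12], no history meets an information set twice, so there is no absent-mindedness. Table 1 collects the notation.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $H$, $Z$ | Histories and terminal histories |
| $P(h)$ | Mover after $h$ |
| $A(I)$ | Actions at information set $I$ |
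| $ha$ | History $h$ followed by action $a$ |
| $X_i(h)$ | List of player $i$'s actions in $h$, called a sequence of player $i$ |
| $\omega(h)$ | Product of the chance probabilities along $h$ |
| $x(h)$, $y(h)$ | Probability that a mixed strategy of player 1, respectively player 2, prescribes all of his actions in $h$ |
| $\mathcal X$, $\mathcal Y$ | Polytopes of all such vectors $x,y\in\mathbb R^H$ |

We identify a mixed strategy with its vector. The vertices of $\mathcal X$ and $\mathcal Y$ are the pure strategies. A strategy $x$ is **behavioral** if there are distributions $\beta_I$ on $A(I)$ such that $x(ha)=x(h)\beta_I(a)$ for every information set $I$ of player 1, $h\in I$ and $a\in A(I)$. The behavioral strategies form a closed subset of $\mathcal X$ that contains the vertices. Definitions stated for one player apply to both.

History $h$ is reached with probability $\omega(h)x(h)y(h)$. Paying $k_h/\omega(h)$ whenever $h$ is reached shows that every function

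$$\sum_{h\in H}k_h\,x(h)y(h)\tag{1}$$

is the expected payoff of some game on $\Gamma$. We call these functions **payoff functions**.

**Definition 1 (NashEBS).** An equilibrium is a pair of mutual best replies in $\mathcal X\times\mathcal Y$. A NashEBS is an equilibrium in which both strategies are behavioral.

This agrees with the usual definition because pure strategies are behavioral. A zero-sum game has a NashEBS exactly when each player has an optimal strategy that is behavioral.

**Definition 2 (Perfect Recall and A-Loss Recall, [10, 12]).** Two histories *conflict* for player $i$ if they contain different actions of one of his information sets. Player $i$ has perfect recall if $X_i$ is constant on each of his information sets. He has A-loss recall if any two histories in one of his information sets either have the same sequence $X_i$ or conflict for him.

Split each information set of player $i$ into **cells** according to the value of $X_i$. Using the cells as information sets gives him perfect recall, and we call this operation **restoring his recall**. Write $\sigma_C$ for the sequence of a cell $C$. After recall is restored, the strategies of player 1 are the **plans** of the sequence form [11, 17]:

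$$x(\emptyset)=1,\qquad \sum_{a\in A(C)}x(\sigma_Ca)=x(\sigma_C),\qquad x\ge0,$$

where $x(h)=x(X_1(h))$.

**Definition 3 (Clash).** A clash is a pair of sequences $\sigma_Ca$, $\sigma_{C'}a'$, where $C\ne C'$ are cells of one information set and $a\ne a'$.

The next lemma is essentially known [4, 10].

**Lemma 1.** *(i) A plan whose support contains no clash is behavioral in $\Gamma$. (ii) Restoring the recall of a player with A-loss recall does not change his strategy polytope.*

**Proof.** (i) At each information set, either at most one cell has positive weight, or all cells of positive weight play the same pure action. This defines $\beta_I$.

(ii) Suppose that a pure plan reaches two cells $C\neq C'$ of one information set. Choose them with $\sigma_C,\sigma_{C'}$ of least total length. These sequences conflict, so the plan takes two different actions at an earlier information set. Being pure, it does so in different cells, which contradicts minimality. By (i), every pure plan therefore lies in the original polytope. The reverse inclusion is clear. ∎

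## 3. A Reduction to Zero-Sum Games

The result of this section needs no assumption on recall, and it applies to any closed classes of strategies.

**Theorem 1.** *Let $\mathcal S_1\subseteq\mathcal X$ and $\mathcal S_2\subseteq\mathcal Y$ be closed. If every zero-sum game on $\Gamma$ has an equilibrium in $\mathcal S_1\times\mathcal S_2$, then so does every game on $\Gamma$. Moreover, for almost all payoffs, every equilibrium then induces the same distribution on $Z$ as some equilibrium in $\mathcal S_1\times\mathcal S_2$.*

**Proof.** Let $(x^*,y^*)$ be an equilibrium of $(u^1,u^2)$ and let $T=\{h:x^*(h)y^*(h)>0\}$. An *exit* of player $i$ is a history $ha\notin T$ with $h\in T$ and $P(h)=i$. Let $\mathcal X_T$ be the polytope of restrictions to $T$ of the strategies of player 1 that vanish at his exits, and define $\mathcal Y_T$ likewise. When neither player exits, payoffs depend only on these restrictions.

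Let $F$ and $G$ be the faces of $\mathcal X_T$ and $\mathcal Y_T$ that contain $x^*$ and $y^*$ in their relative interiors. Call a payoff function *nonsingular* if it is a nondegenerate pairing of the direction spaces of $F$ and $G$.

For each move $e=(h,ha)$ of player 1 inside $T$, put

$$\ell_e(x)=\frac{x(ha)}{x^*(ha)}-\frac{x(h)}{x^*(h)},\qquad K_e(x,y)=\ell_e(x)\frac{y(h)}{y^*(h)}.$$

Since $y(ha)=y(h)$, each $K_e$ is a payoff function. It vanishes whenever $x=x^*$ on $T$. The sum of the $\ell_e$ along a history $h\in T$ is $x(h)/x^*(h)-1$, so the $\ell_e$ span the affine functions on $\mathcal X_T$ that vanish at $x^*$.

Choose a set $E$ of moves whose $\ell_e$ form a basis of the affine functions on $F$ that vanish at $x^*$. Let $K$ be the unique combination of the $K_e$, $e\in E$, with

$$K(x,y^*)=u^2(x,y^*)-u^2(x^*,y^*)\qquad\text{for all }x\in F.\tag{2}$$

**Step (1).** *For almost all payoffs, $K-u^2$ is nonsingular at every equilibrium.*

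There are finitely many types $(T,F,G,E)$, so we fix one. In equilibrium, $u^1(\cdot,y^*)$ is constant on $F$ and $u^2(x^*,\cdot)$ is constant on $G$. These are $\dim F+\dim G$ equations in as many unknowns. Their derivative with respect to the payoffs is onto, by (1) and the positivity of $x^*,y^*$ on $T$. As in Harsanyi [9], Sard's theorem shows that for almost all payoffs the Jacobian with respect to $(x^*,y^*)$ is invertible at every solution. Its diagonal blocks vanish and its other blocks are $u^1$ and $u^2$. Both are therefore nonsingular.

We may assume that the type occurs for some such payoffs. Then the equations make $y^*$ a rational function of $u^1$ and $x^*$ a rational function of $u^2$, with values in the affine hulls of $G$ and $F$. Hence $K$ is a rational function of $(u^1,u^2)$. It is defined whenever the following hold:

- $u^1$ is nonsingular and $y^*$ has no zero coordinate on $T$;
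- $u^2$ is nonsingular, $x^*$ has no zero coordinate on $T$, and $E$ gives a basis at $x^*$.

Each line describes a nonempty Zariski-open subset of $\mathbb R^Z$, so some $w\in\mathbb R^Z$ satisfies both. At $u^1=u^2=w$, the right side of (2) vanishes and $K=0$. The determinant of $K-u^2$ is thus a nonzero rational function, and it vanishes only on a null set.

**Step (2).** *If $K-u^2$ is nonsingular, some $x'\in\mathcal S_1$ vanishes at the exits of player 1, equals $x^*$ on $T$, and satisfies $u^2(x',y)\le u^2(x^*,y^*)$ for all $y$.*

Choose a combination $K'$ of all the $K_e$ such that $K'(\cdot,y^*)$ is zero on $F$ and negative on $\mathcal X_T\setminus F$. Consider the zero-sum game in which player 1 receives

$$g(x,y)=u^2(x^*,y^*)-u^2(x,y)+K(x,y)+\lambda K'(x,y)-M\sum_{h\text{ exit of player 1}}x(h)y(h).$$

By (2), for large $\lambda$ the function $g(\cdot,y^*)$ is zero on $F$ and negative on $\mathcal X_T\setminus F$. Fix such a $\lambda$ for which $K+\lambda K'-u^2$ is nonsingular, which excludes only finitely many values. Then take $M$ so large that every pure strategy that uses an exit earns a negative payoff against $y^*$.

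Now $g(\cdot,y^*)\le0$ and $g(x^*,y)=u^2(x^*,y^*)-u^2(x^*,y)\ge0$. The value of $g$ is therefore zero.

Let $x'\in\mathcal S_1$ be optimal in $g$. Then $g(x',y^*)=0$, so $x'$ vanishes at the exits and restricts to a point of $F$. The affine function $g(x',\cdot)$ is nonnegative on $G$ and zero at the relative interior point $y^*$. It therefore vanishes on $G$, and so does $g(x^*,\cdot)$. Nonsingularity gives $x'=x^*$ on $T$. Consequently, for all $y$,

$$u^2(x^*,y^*)-u^2(x',y)=g(x',y)\ge0.$$

**Step (3).** For almost all payoffs, exchanging the players also gives $y'\in\mathcal S_2$ with the symmetric properties. The pair $(x',y')$ has the outcome of $(x^*,y^*)$, and neither player can gain by deviating. Finally, the payoffs that admit an equilibrium in the compact set $\mathcal S_1\times\mathcal S_2$ form a closed set. This set is dense by Nash's theorem and the above, so it contains all payoffs. ∎

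**Corollary 1.** *Every game on $\Gamma$ has a NashEBS if and only if every zero-sum game on $\Gamma$ has one. In that case, for almost all payoffs, every mixed equilibrium outcome is a NashEBS outcome. Otherwise, existence fails on a nonempty open set of payoffs.*

## 4. A Characterization of Existence through Self-Independent Beliefs

In this section player 2 has perfect recall and player 1 is unrestricted. For an information set $D$ of player 2, let $f_D(x)=\sum_{h\in D}x(h)$. When $f_D(x)>0$, the self-independent belief of Cao and Dang [3] at $D$ is proportional to $(\omega(h)x(h))_{h\in D}$. The incentives at $D$ can also depend on later moves that player 1 makes without seeing the choice at $D$. The following space accounts for both effects.

Let $F$ be a face of $\mathcal X$. A **relation** on $F$ is a vector $k\in\mathbb R^H$ with $\sum_hk_hx(h)=0$ for all $x\in F$. For an action $b$ of player 2, define a function on $F$ by

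$$\varphi^k_b(x)=\sum_{h\text{ containing }b}k_hx(h).$$

These are exactly the functions that can be expressed both through histories that contain $b$ and through histories that do not. Let $L_D(F)$ be their span over all relations $k$ and all $b\in A(D)$. We use three properties.

- $L_D(F)$ contains $x(h)$ for every $h\in D$, by the relation $x(hb)=x(h)$.
- Every member of $L_D(F)$ vanishes wherever $f_D$ does.
- If $F'\subseteq F$ is a face, restriction maps $L_D(F)$ into $L_D(F')$.

**Definition 4 (Indistinguishable and Rigid Strategies).** Let $x$ lie in the relative interior of a face $F$. A strategy $x'\in F$ is *indistinguishable* from $x$ if for every $D$ there is a number $\lambda_D$ with $\varphi(x')=\lambda_D\varphi(x)$ for all $\varphi\in L_D(F)$. The strategy $x$ is *rigid* if no other strategy is indistinguishable from it.

An indistinguishable strategy induces the same self-independent belief at every $D$ that it reaches. If player 1 never moves after player 2, the $x(h)$ with $h\in D$ span $L_D(F)$, and this is the whole requirement. Rigid strategies are similar in spirit to the minimal belief distributions of information design [13].

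**Theorem 2.** *Suppose that player 2 has perfect recall. The following statements are equivalent.*

1. *Every game on $\Gamma$ has a NashEBS.*
2. *In every zero-sum game on $\Gamma$, player 1 has a behavioral optimal strategy.*
3. *Every rigid strategy of player 1 is behavioral.*
4. *Every strategy of player 1 is a convex combination of behavioral strategies indistinguishable from it.*

The proof uses four lemmas. Let $q$ be a strictly positive plan of player 2, with action probabilities $q_D$ at $D$. For $b\in A(D)$ put

$$e_b(y)=\frac{y(\sigma_Db)}{q(\sigma_Db)}-\frac{y(\sigma_D)}{q(\sigma_D)}.$$

**Lemma 2.** *(i) A sum $\sum_b\alpha_be_b$ over the actions of player 2 vanishes on $\mathcal Y$ if and only if $(\alpha_b)_{b\in A(D)}$ is a multiple of $q_D$ for every $D$. (ii) If $k$ is a relation on $F$, then for $x\in F$ and $y\in\mathcal Y$,*

$$\sum_hk_h\,x(h)\frac{y(h)}{q(h)}=\sum_b\varphi^k_b(x)\,e_b(y).\tag{3}$$

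**Proof.** (i) Sufficiency follows from $\sum_{b\in A(D)}q_D(b)e_b=0$. For necessity, let $y$ play $b$ at $D$ and behave as $q$ elsewhere. The sum then equals $\alpha_b/q_D(b)-\sum_{b'\in A(D)}\alpha_{b'}$.

(ii) Substitute $y(h)/q(h)=1+\sum_{b\text{ in }h}e_b(y)$. ∎

**Lemma 3.** *Let $x^*$ be optimal in a zero-sum game and lie in the relative interior of a face $F$. If no proper face of $F$ contains an optimal strategy, then $x^*$ is rigid.*

**Proof.** We may assume $\dim F>0$ and that the value is zero. Backward induction for player 2 against $x^*$ gives

$$u^1(x^*,y)=\sum_{D:f_D(x^*)>0}\ \sum_{b\in A(D)}\rho_b\,y(\sigma_Db),$$

where $\rho_b\ge0$ is the loss from choosing $b$ instead of a best action at $D$. Define the payoff function

$$g(x,y)=u^1(x,y)-\sum_{D:f_D(x^*)>0}\frac{f_D(x)}{f_D(x^*)}\sum_{b\in A(D)}\rho_b\,y(\sigma_Db).$$

Then $g\le u^1$ and $g(x^*,\cdot)=0$.

No $x\in F\setminus\{x^*\}$ satisfies $g(x,\cdot)\ge0$. Otherwise the inequality would persist along the ray from $x^*$ through $x$, giving an optimal strategy on the boundary of $F$.

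By separation, zero is therefore in the interior of the convex hull of the gradients on $F$ of the functions $g(\cdot,t)$, with $t$ pure. Some mixture of all pure strategies thus yields a strictly positive plan $q$ with $g(\cdot,q)=0$ on $F$. Hence $g$ has the form (3) for a relation $k$.

Since $g(x^*,\cdot)=0$, Lemma 2 shows that $(\varphi^k_b(x^*))_{b\in A(D)}$ is a multiple of $q_D$ for every $D$. The same then holds at any $x$ indistinguishable from $x^*$. Thus $g(x,\cdot)=0$, and $x=x^*$. ∎

**Lemma 4.** *A face $F$ that contains a nonbehavioral strategy has an edge whose midpoint is not behavioral.*

**Proof.** We first show that there are vertices $s,s'$ of $F$, histories $h,h'$ in one information set $I$ of player 1, and actions $a\ne a'$ with

$$s(ha)=1,\qquad s'(h'a')=1,\qquad s'(h)=0.$$

Suppose not, and consider the vertices of $F$ that reach a given $I$. Any two that take different actions at $I$ reach the same histories of $I$. So either all take the same action or all reach the same histories. In both cases, for $x\in F$, the ratio $x(ha)/x(h)$ is the same at all $h\in I$ with $x(h)>0$. Every $x\in F$ would then be behavioral.

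The inequalities $x(ha)+x(h'a')\le1$ and $x(ha)\le x(h)$ hold on $\mathcal X$ and are tight at $s$ and $s'$. Consider the face of $F$ on which both are tight. Each of its vertices has either $x(ha)=1$, or $x(h'a')=1$ and $x(h)=0$. The graph of a polytope is connected, so some edge joins vertices of the two kinds. Its midpoint would require both $\beta_I(a)=1$ and $\beta_I(a')>0$. ∎

Player 2 may have only two actions at $D$, and his choice there can then enforce only one equation on $x$. The next lemma shows that one equation per information set is enough.

**Lemma 5.** *If some rigid strategy is not behavioral, then there is such a strategy whose face $F$ satisfies $\dim L_D(F)\le2$ for every $D$.*

**Proof.** Fix an edge given by Lemma 4 in the face of the given strategy. Among the faces that contain this edge and have a rigid point in their relative interior, choose a minimal one $F$, of dimension $d$. Its linear span $W$ has dimension $d+1$, and we regard affine functions on $F$ as linear functionals on $W$.

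For $\varphi\in L_D(F)$ and $x\in W$, define the functional

$$w_\varphi(x)=f_D(x)\,\varphi-\varphi(x)\,f_D,$$

which annihilates $x$. A relative interior point $x$ of $F$ is rigid exactly when these functionals, over all $D$ and $\varphi$, have rank $d$. This is a Zariski-open condition, so such rigid points are dense in $F$. Those near the midpoint of the edge are not behavioral, because the behavioral strategies form a closed set.

Suppose that some $L_D(F)$ contains linearly independent $f=f_D$, $\varphi_1$, $\varphi_2$. Then $d\ge2$. The function $f$ vanishes on no facet of $F$, since otherwise all three functions would vanish there and be proportional.

At a rigid point, extend $w_{\varphi_1},w_{\varphi_2}$ to $d$ independent functionals $w_{\varphi_1},\dots,w_{\varphi_d}$ of the above kind. Fix a volume form, so that

$$V(x)=w_{\varphi_1}(x)\wedge\dots\wedge w_{\varphi_d}(x)$$

is a vector of $W$. It is a nonzero homogeneous polynomial map of degree $d$. It is always parallel to $x$, because each factor annihilates $x$. It is also divisible by $f(x)$, since

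$$w_{\varphi_1}(x)\wedge w_{\varphi_2}(x)=f(x)\big[f(x)\,\varphi_1\wedge\varphi_2-\varphi_2(x)\,\varphi_1\wedge f-\varphi_1(x)\,f\wedge\varphi_2\big].$$

Hence $V(x)=f(x)\Delta(x)\,x$ for a nonzero polynomial $\Delta$ of degree $d-2$.

An edge of a $d$-dimensional polytope lies in at least $d-1$ facets, whereas $\Delta$ vanishes identically on at most $d-2$ facets. So some facet $F'$ containing our edge has a relative interior point $x$ with $V(x)\ne0$. Any $x'\in F'$ indistinguishable from $x$ is annihilated by every $w_{\varphi_j}(x)$, by the restriction property of the spaces $L_D$. Thus $x'=x$ and $x$ is rigid. This contradicts the minimality of $F$. ∎

**Proof of Theorem 2.** Statements 1 and 2 are equivalent by Corollary 1 and Kuhn's theorem for player 2. Statement 3 implies statement 2 by Lemma 3.

$(2\Rightarrow3)$. Suppose that statement 3 fails, and take $x^*$ and $F$ from Lemma 5. Let $\mathcal D$ be the set of $D$ with $\dim L_D(F)=2$. For $D\in\mathcal D$, let $\varphi_D$ be a nonzero member of $L_D(F)$ that vanishes at $x^*$.

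The relations $k$ with $\sum_hk_hx(h)<0$ on $\mathcal X\setminus F$ form a nonempty open subset of the space of relations. For $D\in\mathcal D$, the relations for which all $\varphi^k_b$, $b\in A(D)$, are multiples of $f_D$ form a proper subspace. Choose $k$ in the open set and outside these subspaces. For $D\in\mathcal D$ and $b\in A(D)$, we can write

$$\varphi^k_b-\frac{\varphi^k_b(x^*)}{f_D(x^*)}f_D=\alpha_b\varphi_D,$$

where $(\alpha_b)_{b\in A(D)}\ne0$. Choose $q$ so that none of these vectors is a multiple of $q_D$. Give player 1 the payoff function

$$g(x,y)=\sum_hk_hx(h)\frac{y(h)}{q(h)}-\sum_{D:f_D(x^*)>0}\frac{f_D(x)}{f_D(x^*)}\sum_{b\in A(D)}\varphi^k_b(x^*)\,e_b(y).$$

Then $g(x,q)\le0$, with equality exactly on $F$. For $x\in F$, (3) gives

$$g(x,y)=\sum_{D\in\mathcal D}\varphi_D(x)\sum_{b\in A(D)}\alpha_be_b(y).$$

Thus $g(x^*,\cdot)=0$ and the value is zero.

An optimal $x$ must lie in $F$. Moreover $g(x,\cdot)$ is nonnegative and vanishes at the relative interior point $q$, so it vanishes identically. Lemma 2 yields $\varphi_D(x)=0$ for all $D\in\mathcal D$. Hence $x$ is indistinguishable from $x^*$, and $x=x^*$. The only optimal strategy is therefore not behavioral.

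$(3\Leftrightarrow4)$. The strategies indistinguishable from $x$ form a polytope, the intersection of the face of $x$ with a linear subspace. Its vertices are rigid, because a strategy indistinguishable from a vertex lies in the same subspace and in the face of that vertex. So statement 3 implies statement 4. For the converse, apply statement 4 to a rigid strategy. ∎

## 5. A Characterization of Existence through Coupled Sequences

We now allow both players to forget. The following definition uses the cells of both players. The word "switching" is borrowed from a similar device for proof nets, due to Danos and Regnier [6].

**Definition 5 (Coupled Sequences).** A sequence $\sigma$ of player 1 *overlaps* a cell $D$ of player 2 if there are histories $h,h'$ with $X_1(h)=X_1(h')=\sigma$ and an action $b$ such that $h$ takes $b$ at $D$ and $h'$ does not. Two sequences are *linked* if they overlap a common cell.

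A *switching* $s$ selects one action $s(C)$ at each cell $C$ of player 1. The graph $G(s)$ has his sequences as vertices. Its edges are the links and the pairs $\{\sigma_C,\sigma_Cs(C)\}$. Two sequences are *coupled* if they are connected in $G(s)$ for some switching $s$.

For instance, $X_1(h)$ overlaps $D$ whenever $h\in D$. A link allows the opponent to enforce the ratio of two weights. A path may also pass through each of the player's own cells, but along one action only.

**Lemma 6.** *Suppose that both players have perfect recall. (i) Any two sequences in the support of a rigid plan are coupled. (ii) Any two coupled sequences lie in the support of a rigid plan in which no two cells use the same nonpure distribution of actions.*

**Proof.** Let $x$ be a plan with support $\Sigma$, face $F$, and action probabilities $\beta_C$. The span of $F$ is cut out by three kinds of equations, which therefore generate all relations:

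- $x(h)=x(h')$ when $X_1(h)=X_1(h')$;
- $x(h)=\sum_ax(ha)$ when $P(h)=1$;
- $x(h)=0$ when $X_1(h)\notin\Sigma$.

Only the first kind contributes to $L_D(F)$. So $L_D(F)$ is spanned by the weights of the sequences that overlap $D$. Write another plan in $F$ as $\sigma\mapsto\xi(\sigma)x(\sigma)$. Then $x$ is rigid exactly when $\xi=1$ is the only solution in $\mathbb R^\Sigma$ of

$$\begin{aligned}&\xi(\emptyset)=1,\\&\xi(\sigma_C)=\textstyle\sum_{a:\,\sigma_Ca\in\Sigma}\beta_C(a)\,\xi(\sigma_Ca)&&\text{for }\sigma_C\in\Sigma,\\&\xi(\sigma)=\xi(\sigma')&&\text{for linked }\sigma,\sigma'\in\Sigma.\end{aligned}\tag{4}$$

(i) If $x$ is rigid, some $|\Sigma|$ rows of (4) have a nonzero determinant. The row of a cell $C$ is a convex combination of the rows $\xi(\sigma_C)-\xi(\sigma_Ca)$. Since the determinant is linear in each row, we can replace each cell row by one of these while keeping the determinant nonzero. Extend the chosen actions to a switching $s$. Every function on $\Sigma$ that is constant along the edges of $G(s)$ inside $\Sigma$ is then constant. Hence $\Sigma$ is connected in $G(s)$.

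(ii) Given a switching, call a sequence a *head* if it is empty or its last action is not the selected one. The *head of* $\sigma$ is its longest prefix that is a head. The selected edges connect exactly the sequences with equal heads.

Two coupled sequences are thus the ends of a chain $\sigma_0,\sigma_0',\sigma_1,\sigma_1',\dots,\sigma_k,\sigma_k'$ in which $\sigma_{m-1}'$ is linked to $\sigma_m$ and, for some switching, each $\sigma_m$ has the same head as $\sigma_m'$. Fix the chain. Call a head *used* if it is a prefix of a member of the chain. Among the switchings with the stated property, take $s$ with the fewest used heads.

We claim that every used head is the head of a member. Suppose that a used head $\pi$ is not. Some member extends $\pi$, so there is a used head $\sigma_Ca$ such that $\sigma_C$ has head $\pi$. Take $\sigma_C$ as long as possible. No member extends $\sigma_Cs(C)$, since such a member would supply a longer choice. Now replace $s(C)$ by $a$. The members with head $\sigma_Ca$ acquire head $\pi$, the other members keep their heads, and there is one used head fewer. This contradiction proves the claim.

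Give the last actions of the nonempty used heads distinct small probabilities at their cells, and put the remaining probability on $s$. The support $\Sigma$ of this plan consists of the sequences whose head is used. By the claim, $\Sigma$ induces a connected subgraph of $G(s)$.

As the small probabilities tend to zero, (4) tends to the system requiring $\xi(\emptyset)=1$ and equality along the edges of this subgraph. That system has full column rank. So (4) has full column rank for small probabilities, and the plan is rigid. The last assertion holds because the small probabilities are distinct. ∎

**Theorem 3.** *Suppose that both players have A-loss recall, or that $\Gamma$ has no chance moves. Then every game on $\Gamma$ has a NashEBS if and only if*

$$\text{both players have A-loss recall and no clash of either player is coupled.}\tag{$*$}$$

**Proof. Case (1).** Both players have A-loss recall. By Lemma 1, restoring recall changes neither $\mathcal X$ nor $\mathcal Y$. Apply Theorem 2 with the recall of player 2 restored. Player 1 has a behavioral optimal strategy in every zero-sum game exactly when all his rigid plans are behavioral.

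If no clash is coupled, all rigid plans are behavioral by Lemmas 6(i) and 1(i). If a clash $\sigma_Ca,\sigma_{C'}a'$ is coupled, take the rigid plan of Lemma 6(ii). Were it behavioral, $C$ and $C'$ would share a distribution that gives positive probability to both $a$ and $a'$, which that lemma excludes. The same reasoning applies to player 2, and Corollary 1 completes this case.

**Case (2).** There are no chance moves and, say, player 1 lacks A-loss recall. We construct a zero-sum game without a NashEBS.

Some information set $I$ of player 1 contains histories $h,h'$ that do not conflict for him and have different sequences. We may assume that $X_1(h)$ contains an action $d$ that is missing from $X_1(h')$. Indeed, suppose that the two sequences differ only in order, and take an action that occupies different positions in them. The two histories at which it is chosen can replace $h$ and $h'$.

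Since $h$ and $h'$ do not conflict for player 1, they part at a move of player 2. Let $O$ be the set of histories in which player 2 has just left the set of prefixes of $h$ and $h'$. Fix $a\in A(I)$ and give player 1 the payoff

$$g(x,y)=[2x(ha)-x(h)]\,y(h)+[x(h')-x(h'a)]\,y(h')+\sum_{o\in O}x(o)y(o).$$

Let the pure strategy $s$ follow both $h$ and $h'$ and play $a$. Let $s'$ agree with $s$ except that it plays neither $d$ nor $a$. Then $s'$ still follows $h'$. Both strategies always earn at least zero. Against a pure strategy consistent with $h'$, the strategy $s'$ earns at least 1. Against any other pure strategy, $s$ earns at least 1. The value is therefore at least $1/2$.

Now let a behavioral strategy play $a$ with probability $\theta$. It earns at most $\max\{0,2\theta-1\}$ against a pure strategy that follows $h$, and at most $1-\theta$ against one that follows $h'$. It thus guarantees at most $1/3$ and is not optimal. ∎

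Call a NashEBS **recall-proof** if it remains an equilibrium when the recall of both players is restored. These are the behavioral profiles that satisfy the conditions of Cao and Dang [3] when the extra strategy profile and the beliefs are defined on cells. For this notion, $(*)$ is exact on all forms.

**Corollary 2.** *For any two-person form $\Gamma$, every game on $\Gamma$ has a recall-proof NashEBS if and only if $(*)$ holds.*

**Proof.** Under A-loss recall every NashEBS is recall-proof by Lemma 1, and Theorem 3 applies.

Otherwise, let $h,h'$ lie in different cells of an information set $I$ of, say, player 1, without conflicting for him. Take $a\ne a'$ in $A(I)$. Consider the zero-sum game in which player 1 loses 1 if play first leaves the prefixes of $ha$ and $h'a'$ by one of his moves at a prefix of $h$ or $h'$. Other payoffs are zero. With recall restored, he guarantees zero by following both $ha$ and $h'a'$. A behavioral strategy of $\Gamma$ that guarantees zero would have to play both $a$ and $a'$ with certainty at $I$. ∎

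## 6. Illustrative Examples

The first example uses Theorem 2 to show that, with chance moves, A-loss recall is not necessary for existence. The other two use Theorem 3.

**Example 1.** Player 1 is a team of two agents, each with one information set and actions 0 and 1. Chance secretly decides which agent is asked first. If that agent plays 0, the game ends. Otherwise the other agent is asked, and then player 2 moves, knowing only who was asked first.

Here $\mathcal X$ is the simplex on the pure strategies $00,10,01,11$. The beliefs of player 2 record the odds of $10$ to $11$ and of $01$ to $11$. The uniform mixture of $10,01,11$ is rigid and not behavioral, so some game on this form has no NashEBS.

Suppose instead that player 2 moves only when the first agent was asked first. The rigid strategies are now the pure ones and the mixtures of $10$ and $11$. All are behavioral, so a NashEBS always exists, although A-loss recall fails.

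**Example 2.** Player 1 first chooses $a$, $b$ or $c$.

- After $a$, chance leads to an information set $D$ of player 2 or to an information set $I$ of player 1.
- After $b$, chance leads to an information set $D'$ of player 2 or to a choice of player 1 between $\ell$ and $r$. Action $\ell$ leads to $D$ and action $r$ leads to $I$.
- After $c$, play goes to $D'$.

The moves at $D$, $D'$ and $I$ end the game. At $I$, player 1 has forgotten his first move.

The links are $\{a,b\ell\}$ and $\{b,c\}$. A clash is coupled exactly when $a$ and $br$ are coupled. Any path between these two uses either both $\ell$ and $r$ or two actions at the root. Hence every game on this form has a NashEBS, although the form has no proper subgame.

If chance can also lead from $a$ and from $c$ to a third information set of player 2, then $a,c,b,br$ is a path under one switching. Existence then fails on an open set of payoffs.

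**Example 3.** Take a graph with a matching $M$ that covers all vertices except $v_0$ and $v_1$. Player 1 chooses $v_0$, $v_1$ or an edge of $M$.

- After an edge of $M$, chance picks one of its endpoints. Player 1 sees that vertex and chooses either an edge outside $M$ at it or one of two actions that end the game.
- After $v_0$ or $v_1$, chance either picks an edge at that vertex or leads to a final information set of player 1, common to $v_0$ and $v_1$.
- Whenever an edge outside $M$ is picked, player 2 learns only that edge and makes a final binary choice.

Each edge outside $M$ gives one link, and a switching keeps at most one such edge at each covered vertex. A clash is therefore coupled exactly when an $M$-augmenting path joins $v_0$ to $v_1$. By Berge's theorem [1], such a path exists exactly when $M$ is not a maximum matching. Thus every game on this form has a NashEBS if and only if the graph has no perfect matching.

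## 7. Polynomial-Time Methods for Testing Existence and Computing an Equilibrium

We use one known algorithm. In an edge-colored graph, one can decide in polynomial time, by a reduction to matching, whether two vertices are joined by a path in which consecutive edges have different colors (Szeider [15]).

**Theorem 4.** *Condition $(*)$ can be decided in time polynomial in the size of the tree. When it holds, a NashEBS of any zero-sum game with rational data can be computed in polynomial time.*

**Proof.** A-loss recall, the cells, the links and the clashes are found by comparing pairs of histories. For each player, form the graph of all links and all edges $\{\sigma_C,\sigma_Ca\}$. Give the latter the color $C$. Subdivide each link and give its halves two new colors.

Two edges of color $C$ on a simple path are necessarily consecutive, since both meet $\sigma_C$. Hence two sequences are coupled exactly when a properly colored path joins them. It remains to run this test on each of the $O(|H|^2)$ clashes.

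For a zero-sum game, solve the sequence-form linear program [11, 17] with recall restored. Go through the sequences of player 1, and add the constraint $x(\sigma)=0$ whenever an optimal plan remains. The result is an optimal plan of minimal support. It is rigid by Lemma 3, and so it is behavioral by $(*)$ and Lemmas 6 and 1. Treat player 2 in the same way. ∎

## 8. Conclusions

For finite two-person forms without absent-mindedness, the existence of a NashEBS for all payoffs is decided by zero-sum games. Against an opponent with perfect recall, it requires only that mixed strategies split into indistinguishable behavioral strategies, which is strictly weaker than Kuhn's equivalence. When both players have A-loss recall or there are no chance moves, it is decided in polynomial time by condition $(*)$. The same condition characterizes recall-proof existence on all two-person forms.

Three problems remain open. The first is a characterization for forms with chance moves in which both players have imperfect recall and A-loss recall fails. The second is the complexity of testing the condition of Theorem 2. The third is the case of three or more players, where the minimax argument used here is unavailable.

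## References

[1] Berge C (1957) Two theorems in graph theory. Proceedings of the National Academy of Sciences, 43(9): 842–844.

[2] Birch BJ (1955) On games with almost complete information. Proceedings of the Cambridge Philosophical Society, 51(2): 275–287.

[3] Cao Y & Dang C (2025) A characterization of Nash equilibrium in behavioral strategies through local sequential rationality. arXiv:2504.00529.

[4] Čermák J, Bošanský B & Pěchouček M (2016) Solution concepts in A-loss recall games: Existence and computational complexity. arXiv:1608.01500.

[5] Dalkey N (1953) Equivalence of information patterns and essentially determinate games. Annals of Mathematics Studies, 28: 217–243.

[6] Danos V & Regnier L (1989) The structure of multiplicatives. Archive for Mathematical Logic, 28(3): 181–203.

[7] Gimbert H, Paul S & Srivathsan B (2025) Simplifying imperfect recall games. arXiv:2502.13933.

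[8] Gurvich VA (1989) Equilibrium in pure strategies. Soviet Mathematics Doklady, 38(3): 597–602.

[9] Harsanyi JC (1973) Oddness of the number of equilibrium points: A new proof. International Journal of Game Theory, 2: 235–250.

[10] Kaneko M & Kline JJ (1995) Behavior strategies, mixed strategies and perfect recall. International Journal of Game Theory, 24(2): 127–145.

[11] Koller D & Megiddo N (1992) The complexity of two-person zero-sum games in extensive form. Games and Economic Behavior, 4(4): 528–552.

[12] Kuhn HW (1953) Extensive games and the problem of information. Annals of Mathematics Studies, 28: 193–216.

[13] Mathevet L, Perego J & Taneva I (2020) On information design in games. Journal of Political Economy, 128(4): 1370–1404.

[14] Nash JF (1951) Non-cooperative games. Annals of Mathematics, 54(2): 286–295.

[15] Szeider S (2003) Finding paths in graphs avoiding forbidden transitions. Discrete Applied Mathematics, 126(2–3): 261–273.

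[16] Tewolde E, Zhang BH, Oesterheld C, Zampetakis M, Sandholm T, Goldberg PW & Conitzer V (2024) Imperfect-recall games: Equilibrium concepts and their complexity. arXiv:2406.15970.

[17] von Stengel B (1996) Efficient computation of behavior strategies. Games and Economic Behavior, 14(2): 220–246.

[18] Wichardt PC (2008) Existence of Nash equilibria in finite extensive form games with imperfect recall: A counterexample. Games and Economic Behavior, 63(1): 366–369.
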